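# Subcodes of Reed–Muller Codes Achieve the Capacity of Indecomposable Channels with Primitive Binary Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Reed–Muller (RM) codes contain explicit subcodes that achieve the capacity of every binary-input indecomposable finite-state channel with a primitive finite-state input constraint, with vanishing average block error probability. This covers runlength-limited (RLL) inputs over discrete memoryless channels. No dither, scrambler or shared randomness is used. The basic code keeps the most probable word, under a Markov source, from cosets of one RM code in another. We also study the set of *all* constrained codewords of an RM code of rate $R<1$. For a primitive constraint of noiseless capacity $C_0>0$, and for $R$ close enough to $1$, this subcode has rate $R+C_0-1$. Whenever that rate is below the maxentropic information rate of an indecomposable channel, its equivocation per symbol vanishes, and over memoryless channels so does its bit error probability. For the $(1,\infty)$-RLL constraint, $R>0.695$ suffices. We do not give efficient encoders or decoders.

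## I. Introduction

Recording and communication systems often admit only inputs that obey a constraint, such as a runlength limit [3]. A natural way to protect such inputs against noise is to take a good linear code and transmit only its constrained codewords. Rameshwar and Kashyap [1] gave a Fourier-analytic formula for the number of these codewords, with Reed–Muller (RM) codes as a running example. Their motivation was the open problem of constructing explicit capacity-achieving codes for input-constrained memoryless channels.

In earlier work on this approach, the subcode inherits its reliability from the linear code, whose rate $R$ must then lie below the unconstrained capacity. RM codes are reliable at all such rates over symmetric memoryless channels [5]–[7]. Averaging shows that some coset has a constrained subcode of rate at least $R+C_0-1$, where $C_0$ is the noiseless capacity of the constraint [4]. Explicit RM-based schemes were given in [2], but they do not achieve the input-constrained capacity. Polar codes do achieve it, but their information sets are not explicitly known (see [9], [10] and the discussion in [1]).

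The closest result for channels with memory is due to Pfister, Kashyap, Chamberland and Reeves [8]. They showed that randomly scrambled RM codes achieve the uniform-input information rate of injective indecomposable channels, with vanishing bit error probability. They list input shaping and input constraints as an open problem.

In this paper, we drop the requirement that the linear code itself be decodable. The decoder then relies on the constraint and the parity checks together. Our results concern primitive binary constraints with $C_0>0$ and indecomposable finite-state channels with finite output alphabets.

1. For each Markov source on the constraint, we define constrained subcodes of RM codes with vanishing equivocation at every positive rate below the information rate of the source (Theorem III.2). Information is carried by the coefficients of the monomials whose degrees lie in an interval. That interval depends only on the blocklength, the source entropy and the target rate.
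2. A small modification gives explicit constrained subcodes of RM codes with vanishing average block error probability at every rate below capacity (Theorem III.3).
3. For RM codes of high enough rate, the entire constrained subcode counted in [1] has vanishing equivocation whenever its rate is below the maxentropic information rate (Theorem III.4).

Here "explicit" means that the codes are given by a deterministic rule, from finitely many parameters that do not depend on the blocklength. The Markov source is one of these parameters. We make no claim of computational efficiency.

The main difficulty is that we work with the RM code itself, so no averaging over cosets is available. We show that if the top-degree coefficients of a random codeword have nearly full entropy, then the entropy per symbol rises on restriction to a subcube. It rises by almost as much as the rate of the RM code does. On suitable subcubes our codewords therefore resemble the Markov source, and can be decoded from their syndromes.

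Several ingredients come from earlier work. Selecting a likely word from each coset is the idea behind trellis shaping [11], and our three degree ranges parallel the index sets in [9]. Entropies of degree layers were studied in [12]. We use multistage decoding [13], and the interleaved structure of RM codes as in [8]. Conditionally independent copies are used as in entropy proofs of Sidorenko-type inequalities [17], and hashing is used to resolve a list as in [19].

Section II collects background. Section III states and proves the results, Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Notation

Logarithms are to base $2$, $[m]=\{1,\dots,m\}$, and $w(\mathbf a)$ is the Hamming weight of $\mathbf a$. We write $h_2$ for the binary entropy function and $D(\cdot\|\cdot)$ for relative entropy. The blocklength is $n=2^m$. Asymptotic notation treats the source and the channel as fixed.

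### B. Constrained Sequences and Channels

A finite directed graph with binary edge labels is *deterministic* if the edges leaving each vertex have distinct labels. It is *primitive* if, for some $q_0$, every ordered pair of vertices is joined by paths of every length at least $q_0$. A *loop* at a vertex $v$ is a path from $v$ to $v$, which we identify with its label.

**Definition II.1.** A *primitive constraint* $\mathcal A$ is the set of path labels of a primitive deterministic graph. We write $\mathcal A_n$ for its words of length $n$, and $C_0=\lim\frac1n\log|\mathcal A_n|$.

We always assume $C_0>0$, so some vertex has two outgoing edges. Examples are the unconstrained system and the $(d,k)$-RLL constraints with $d<k\le\infty$. As in [1], $N(\mathcal C;\mathcal A)=|\mathcal C\cap\mathcal A|$.

**Definition II.2.** A *Markov source* $\mu$ on $\mathcal A$ is the label process of a stationary Markov chain with positive edge probabilities, on any primitive deterministic graph whose path labels lie in $\mathcal A$.

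Let $h_\mu$ be the entropy rate of the source, $P$ its vertex transition matrix, and $\pi$ the stationary law. Conditioning on the vertex between two words gives
$$\mu(\mathbf x\mathbf x')\le \mu(\mathbf x)\mu(\mathbf x')/\min_v\pi(v).\tag{1}$$
The *maxentropic source* $\mu^*$ has entropy rate $C_0$, and $\mu^*(\mathbf x)=\Theta(2^{-nC_0})$ uniformly over $\mathbf x\in\mathcal A_n$ [3].

**Definition II.3.** A finite-state channel is a kernel $W(y,\sigma'\mid x,\sigma)$ with binary input, finite output alphabet $\mathcal Y$ and finite state set $\Sigma$. It is *indecomposable* [16] if for every $\gamma>0$ there is $q=q(\gamma)$ with the following property. For every input of length $q$, the laws of the final state from any two initial states are within $\gamma$ in total variation.

All channels below are indecomposable. Memoryless channels are those with one state. When a codeword is sent, the initial state may have any law independent of it.

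Running the source and channel jointly in a stationary law, put
$$e_\mu(W)=\lim_{t\to\infty}H(X_0\mid X_{-t}^{-1},Y_{-t}^{t}),\qquad I_\mu(W)=h_\mu-e_\mu(W).$$
By the chain rule, $I_\mu(W)=\lim\frac1N I(X_1^N;Y_1^N)$. The capacity is
$$C(\mathcal A,W)=\limsup_{N\to\infty}\frac1N\max I(X_1^N;Y_1^N\mid\sigma),$$
where the maximum is over initial states $\sigma$ and input laws on $\mathcal A_N$.

A sequence of codes has *vanishing equivocation* if $H(X\mid Y)=o(n)$ for a uniform codeword $X$ with output $Y$. Such codes have rate at most $C(\mathcal A,W)$. By Fano's inequality, so do codes with vanishing block error probability. The next lemma is standard, and we prove it in the form we need.

**Lemma II.1.** (a) Changing the initial state, even in a way that depends on the input, changes $I(X_1^N;Y_1^N)$ by $o(N)$, uniformly in the input law. (b) $C(\mathcal A,W)=\sup_\mu I_\mu(W)$, over Markov sources on $\mathcal A$.

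*Proof.* (a) For each input, the two outputs can be coupled to agree after time $q(\gamma)$ with probability at least $1-\gamma$. Hence $H(Y)$ and $H(Y\mid X)$ each change by at most $1+(q+\gamma N)\log|\mathcal Y|$.

(b) Part (a) gives $I_\mu\le C$. Conversely, suppose $C>0$, fix a small $\varepsilon>0$, and take an optimal input law on $\mathcal A_N$ for a suitable large $N$. Let $v$ have two outgoing edges. Embed each word in a loop at $v$ of length $N'=N+2q_0+1$ that begins with $0$. By (a), the resulting random loop conveys at least $N(C-\varepsilon)$ bits from every initial state. Fix also a loop of length $N'+1$ that begins with $1$.

Concatenate independent loops, using the fixed one with probability $\varepsilon$. This is a Markov source. Its graph is the prefix tree of the loops with the leaves joined to the root, which is deterministic and primitive. Revealing the loop boundaries, and the channel states there, costs $O(1)$ bits per loop. The chain rule then gives
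$$I_\mu\ge(1-\varepsilon)\frac{N(C-\varepsilon)}{N'+1}-O(1/N).\qquad∎$$

**Theorem II.1** (Marton [15]). Let $Q$ be a law on $\mathcal X^N$, with $\mathcal X$ finite, and let $Q'$ be a product law. They have a coupling in which the expected number of differing coordinates is at most $\sqrt{N\,D(Q\|Q')}$.

### C. Reed–Muller Codes

We identify $\mathbf x\in\mathbb F_2^n$ with the multilinear polynomial in $z_1,\dots,z_m$ whose evaluations, in lexicographic order, form $\mathbf x$. Let $\mathbf x_{=r}$ and $\mathbf x_{>r}$ be its vectors of coefficients of degree $r$ and of degree greater than $r$. Then $\mathrm{RM}(m,r)=\{\mathbf x:\mathbf x_{>r}=0\}$, and $\mathbf x_{>r}$ identifies the coset of $\mathbf x$. The rate $R(m,r)$ of this code satisfies
$$R(m,r)=\Phi\Big(\frac{2r-m}{\sqrt m}\Big)+o(1),\qquad R(m-1,r)-R(m,r)=2^{-m}\binom{m-1}{r}.\tag{2}$$
Here $\Phi$ is the standard normal distribution function, and the error term is uniform in $r$.

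For $K\subseteq[m]$ and $\mathbf a\in\mathbb F_2^K$, let $\mathbf x^{K,\mathbf a}$ be the restriction obtained by setting the variables in $K$ to $\mathbf a$. We use two properties.

**(P1)** The vector $\mathbf x_{>r}$ determines $\mathbf x^{K,\mathbf a}_{>r}$. Up to a shift determined by $\mathbf x_{>r}$, the vector $\mathbf x^{K,\mathbf a}_{=r}$ is the part of $\mathbf x_{=r}$ indexed by monomials that avoid $K$.

**(P2)** The vector $\mathbf x^{K,\mathbf a}_{>r-w(\mathbf a)}$ is determined by $\mathbf x_{>r}$ and the restrictions $\mathbf x^{K,\mathbf b}$ with $w(\mathbf b)<w(\mathbf a)$.

Property (P2) holds because $\sum_{\mathbf b\le\mathbf a}\mathbf x^{K,\mathbf b}$ is the coefficient of $\prod_{i:a_i=1}z_i$ when $\mathbf x$ is expanded in the variables of $K$.

**Theorem II.2** (Abbe–Sandon [7]). Over a binary-input memoryless symmetric channel, RM codes with limiting rate below capacity have vanishing block error probability under maximum-likelihood decoding.

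We mostly use the following consequence. Let $(Z_i,T_i)_{i\le n}$ be i.i.d. pairs over a finite alphabet, with $Z_i$ binary. Then
$$\limsup R(m,r)<1-H(Z_1\mid T_1)\quad\Longrightarrow\quad H(Z\mid T,Z_{>r})=o(n).\tag{3}$$
Indeed, $u\mapsto(u+Z_1,T_1)$ is a symmetric channel of capacity $1-H(Z_1\mid T_1)$. The equivocation of $\mathrm{RM}(m,r)$ over it equals $H(Z\mid T,Z_{>r})$, which is nondecreasing in $r$.

**Theorem II.3** (Samorodnitsky [14, Proposition 1.3]). For a binary linear code $\mathcal D$ and $0\le z\le1$, the quantity $\log\sum_{\mathbf s\in\mathcal D}z^{w(\mathbf s)}$ is at most the equivocation of $\mathcal D$ over the erasure channel with erasure probability $\log(1+z)$.

Hence RM codes $\mathcal D$ of length $n$ and limiting rate below $1-\log(1+z)$ satisfy
$$\sum_{\mathbf s\in\mathcal D}z^{w(\mathbf s)}=2^{o(n)}.\tag{4}$$

## III. Main Results

### A. A Criterion for Decodability

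Our first theorem reduces decodability to three conditions that do not involve the channel.

**Theorem III.1.** Let $\mu$ be a Markov source. Suppose that $R(m,r_0)\to R_0$ and $R(m,r_1)\to R_1$, with $0\le R_0<R_1<1$. Let $X$ be a random codeword of $\mathrm{RM}(m,r_1)$ such that

1. $\mathbb E[-\log\mu(X)]\le n(h_\mu+o(1))$;
2. $H(X)\ge n(h_\mu+R_1-1-o(1))$;
3. $H(X_{>r_0})\ge n(R_1-R_0-o(1))$.

Then $H(X\mid Y)=o(n)$ over every indecomposable channel $W$ with $I_\mu(W)>h_\mu+R_1-1$.

The proof needs two lemmas. The first shows how entropy grows under restriction.

**Lemma III.1.** Let $X$ be a random word in a fixed coset of $\mathrm{RM}(m,r)$, where $0\le r\le m$, and put $\alpha=H(X_{=r})/\binom mr$. Let $\eta_j$ be the average of $2^{j-m}H(X^{K,\mathbf a})$ over all $K$ of size $j$ and all $\mathbf a$. Then, for $0\le j\le m-r$,
$$\eta_j\ge\eta_0+\alpha\big(R(m-j,r)-R(m,r)\big).$$

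*Proof.* Let $U_K$ be the part of $X_{=r}$ indexed by monomials that avoid $K$. Take $|K|=j<m-r$ and $K'=K\cup\{i\}$ with $i\notin K$. By (P1), each of the two halves of $X^{K,\mathbf a}$ along $z_i$ determines $U_{K'}$. Their mutual information is therefore at least $H(U_{K'})$, that is,
$$H(X^{K',\mathbf a0})+H(X^{K',\mathbf a1})\ge H(X^{K,\mathbf a})+H(U_{K'}).$$

A fixed monomial of degree $r$ avoids a uniform set $K'$ of size $j+1$ with probability $\binom{m-j-1}{r}/\binom mr$. By Shearer's inequality [18], the average of $H(U_{K'})$ is at least $\alpha\binom{m-j-1}r$. Averaging the display and dividing by $2^{m-j}$ gives
$$\eta_{j+1}\ge\eta_j+\alpha\,2^{j-m}\binom{m-j-1}{r}.$$
These increments telescope by (2). ∎

From now on, put $k=\lfloor m^{3/5}\rfloor$ and $\ell=\lfloor m^{1/5}\rfloor$. Call $K$ *admissible* if $|K|=k$ and $K\subseteq[m-\ell]$. For such $K$, each $X^{K,\mathbf a}$ is a concatenation of runs of $2^\ell$ consecutive symbols of $X$.

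**Lemma III.2.** Let $X$ be a random word satisfying condition 1 of Theorem III.1. Suppose that for some admissible $K$, the average of $2^{k-m}H(X^{K,\mathbf a})$ over $\mathbf a$ is at least $h_\mu-o(1)$. If $\limsup R(m,r)<1-e_\mu(W)$, then
$$H(X\mid Y,X_{>r})=o(n).$$

*Proof.* Fix $t$ such that
$$\limsup R(m,r)<1-H(X_0\mid X_{-t}^{-1},Y_{-t}^t),\tag{5}$$
where the entropy refers to the stationary process. Fix a small $\gamma>0$, and let $q=q(\gamma)$. Then fix a power of two $L\ge(q+2t+1)/\gamma$, large enough that
$$P^{L-q-2t-1}(v,v')\le(1+\gamma)\pi(v')\quad\text{for all }v,v'.\tag{6}$$

*Step 1: most restrictions resemble the source.* Let $\nu$ be the law of a word of length $2^{m-k}$ made of independent $\mu$-words of length $2^\ell$. The runs of all the restrictions partition $X$, so (1) gives
$$\sum_{\mathbf a}\mathbb E[-\log\nu(X^{K,\mathbf a})]\le\mathbb E[-\log\mu(X)]+O(n2^{-\ell})\le n(h_\mu+o(1)).$$
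Subtracting the entropies, we get $\sum_{\mathbf a}D(X^{K,\mathbf a}\|\nu)=o(n)$.

Put $r'=r-\lfloor k/2-m^{2/5}\rfloor$. By the Markov and Chebyshev inequalities, there is $\varepsilon_m\to0$ such that all but an $o(1)$ fraction of the $\mathbf a$ satisfy
$$D(X^{K,\mathbf a}\|\nu)\le\varepsilon_m2^{m-k}\quad\text{and}\quad r-w(\mathbf a)\le r'.$$
Call these $\mathbf a$ good. Reveal the restrictions in order of increasing $w(\mathbf a)$. By the chain rule and (P2),
$$H(X\mid Y,X_{>r})\le o(n)+\sum_{\mathbf a\text{ good}}H\big(X^{K,\mathbf a}\mid Y,X^{K,\mathbf a}_{>r'}\big).\tag{7}$$

*Step 2: splitting into rows.* Fix a good $\mathbf a$. Cut $X^{K,\mathbf a}$ into $N=2^{m-k}/L$ blocks of length $L$. For large $m$, each block is an interval of $X$. Let $Z_{ij}$ be symbol $j$ of block $i$, and let $Z_j=(Z_{ij})_{i\le N}$ be row $j$.

For $q+t<j\le L-t$, let $T_{ij}$ consist of the inputs at positions $j-t,\dots,j-1$ of block $i$, and the outputs at positions $j-t,\dots,j+t$ of that block. Write $T_j=(T_{ij})_{i\le N}$. Each row is a further restriction, so the chain rule and (P1) give
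$$H\big(X^{K,\mathbf a}\mid Y,X^{K,\mathbf a}_{>r'}\big)\le\gamma NL+\sum_{q+t<j\le L-t}H\big(Z_j\mid T_j,(Z_j)_{>r'}\big).\tag{8}$$

*Step 3: coupling a row to an i.i.d. source.* Fix $j$ in this range, and let $B_i=(Z_{i,j-t-q},\dots,Z_{i,j+t})$. By (6), the joint law of these windows under $\nu$ is at most $(1+\gamma)^N$ times the product of their $\mu$-marginals. By data processing, their actual law has divergence at most
$$\varepsilon_mNL+N\log(1+\gamma)\le2\gamma N$$
from that product, for large $m$. Theorem II.1 couples them to i.i.d. windows $\tilde B_i$, with at most $\sqrt{2\gamma}\,N$ expected mismatches. We take $\tilde B$ to be conditionally independent of the channel, given $X$.

Let $V(\cdot\mid b)$ be the stationary law of $Y_{-t}^t$ given $X_{-t-q}^t=b$. Condition on $X$ and on the channel history before window $i$. By indecomposability, the law of the outputs in $T_{ij}$ is then within $\gamma$ of $V(\cdot\mid B_i)$.

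Successive maximal couplings therefore give substitute outputs that, given $X$, are independent with laws $V(\cdot\mid B_i)$. Each differs from the true outputs with probability at most $\gamma$. Wherever $\tilde B_i\ne B_i$, redraw the substitute from $V(\cdot\mid\tilde B_i)$.

We have now coupled $(Z_{ij},T_{ij})_{i\le N}$ to i.i.d. copies $(\tilde Z_i,\tilde T_i)$ of the stationary pair $(X_0,(X_{-t}^{-1},Y_{-t}^t))$. The expected fraction of mismatches is at most $\beta=\gamma+\sqrt{2\gamma}$.

*Step 4: decoding a row.* Let $F$ record the mismatched indices, and both pairs at each such index. With $Q=2^{t+1}|\mathcal Y|^{2t+1}$, we have
$$H(F)\le N\big(h_2(\beta)+2\beta\log Q\big).$$
Given $F$, the vector $Z_j+\tilde Z$ is known, and $T_j$ determines $\tilde T$. Hence
$$H\big(Z_j\mid T_j,(Z_j)_{>r'}\big)\le H(F)+H\big(\tilde Z\mid\tilde T,\tilde Z_{>r'}\big).$$
By (2), $R(m-k-\log L,r')=R(m,r)+o(1)$. So the last term is $o(N)$, by (3) and (5). Combining this with (7) and (8),
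$$\limsup\tfrac1nH(X\mid Y,X_{>r})\le\gamma+h_2(\beta)+2\beta\log Q.$$
Since $Q$ does not depend on $\gamma$, letting $\gamma\to0$ proves the lemma. None of the bounds depends on the law of the initial channel state. ∎

*Proof of Theorem III.1.* By condition 3, there are positive $\varepsilon_m\to0$ with
$$\sum_{r_0<r\le r_1}\Big[\binom mr-H(X_{=r}\mid X_{>r})\Big]\le\varepsilon_mn.$$
Every term is nonnegative. Consider the largest $\lceil\sqrt{\varepsilon_m m}\rceil$ degrees not exceeding $r_1$. For large $m$ they all exceed $r_0$, and each has $\binom mr=\Theta(n/\sqrt m)$. One of them, say $r$, therefore satisfies
$$H(X_{=r}\mid X_{>r})\ge\big(1-O(\sqrt{\varepsilon_m})\big)\binom mr.$$
Also $R(m,r)\to R_1$ and $H(X_{>r})=o(n)$.

Apply Lemma III.1 conditionally on each value of $X_{>r}$, average, and drop the conditioning on the left. Since $k/\sqrt m\to\infty$, we have $R(m-k,r)\to1$. Condition 2 now gives
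$$\eta_k\ge\tfrac1nH(X)+1-R_1-o(1)\ge h_\mu-o(1).$$

At most a fraction $k\ell/m=o(1)$ of the sets of size $k$ are inadmissible, and normalized entropies are at most $1$. So some admissible $K$ satisfies the hypothesis of Lemma III.2. The assumption on $W$ says that $R_1<1-e_\mu(W)$. Apply that lemma with degree $r_1$, noting that $X_{>r_1}=0$. ∎

### B. Explicit Constrained Subcodes

Fix a Markov source $\mu$ on $\mathcal A$ and a vertex $v$ of its graph. Let $p(\mathbf x)$ be the probability that the source, started at $v$, emits $\mathbf x$ and ends at $v$. Then $\mu(\mathbf x)\ge\pi(v)p(\mathbf x)$.

**Definition III.1.** For $0<\rho<h_\mu$, let $r_0$ and $r_1$ be the largest integers with
$$R(m,r_0)\le R_0:=1-h_\mu,\qquad R(m,r_1)\le R_1:=1-h_\mu+\rho.$$
From each coset of $\mathrm{RM}(m,r_0)$ in $\mathrm{RM}(m,r_1)$, take the word $\mathbf x$ with the largest $p(\mathbf x)$, breaking ties lexicographically. The code $\mathcal C_m(\mu,\rho)$ consists of those chosen words that satisfy
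$$p(\mathbf x)\ge2^{-n(h_\mu+1/m)}.\tag{9}$$

The codewords are loops at $v$. They, and all their concatenations, satisfy the constraint.

**Theorem III.2.** The codes $\mathcal C_m(\mu,\rho)$ have limiting rate $\rho$. They have vanishing equivocation over every indecomposable channel $W$ with $I_\mu(W)>\rho$.

We first show that the RM code contains enough suitable words.

**Lemma III.3.** Suppose $R(m,r)\to R\in(0,1)$. For large $m$, there is a random codeword $X$ of $\mathrm{RM}(m,r)$ that always satisfies (9), such that
$$H(X)\ge n(h_\mu+R-1-o(1))$$
and, for every $\mathbf a$,
$$H(X^{[k],\mathbf a})\ge2^{m-k}(h_\mu-o(1)).$$

*Proof.* Put $M=2^r$, and note that $r=m/2+O(\sqrt m)$. Run the source for $M$ steps from $v$. The negative log-probability of the path is an additive functional of a primitive chain, so it has mean $Mh_\mu+O(1)$ and variance $O(M)$.

With probability at least $\pi(v)/2$, the path is therefore a loop $\mathbf x$ with $|\log p(\mathbf x)+Mh_\mu|\le M/m$. There are at least $2^{M(h_\mu-o(1))}$ such loops, and their labels are distinct. Let $X^{(r)}$ be uniform on them. It is a codeword of $\mathrm{RM}(r,r)=\mathbb F_2^M$.

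Given $X^{(j)}\in\mathrm{RM}(j,r)$, draw a value of $X^{(j)}_{=r}$. Let $X'$ and $X''$ be conditionally independent copies of $X^{(j)}$ given that value. Since $X'+X''$ has degree less than $r$, the concatenation $X^{(j+1)}=X'X''$ lies in $\mathrm{RM}(j+1,r)$. Moreover,
$$H(X^{(j+1)})=2H(X^{(j)})-H(X^{(j)}_{=r})\ge2H(X^{(j)})-\binom jr.$$
By (2), the quantity $2^{-j}H(X^{(j)})-R(j,r)$ is nondecreasing in $j$. It is therefore always at least $h_\mu-1-o(1)$.

Take $X=X^{(m)}$. It is a concatenation of the initial loops, so it satisfies (9). Each $X^{[k],\mathbf a}$ has the law of $X^{(m-k)}$, and $R(m-k,r)\to1$. Both entropy bounds follow. ∎

*Proof of Theorem III.2.* Take $X$ from Lemma III.3 with $r=r_1$. We claim that $H(X\mid X_{>r_0})=o(n)$. This is immediate if $R_0=0$.

Otherwise, fix a small $\delta>0$ and choose $r$ with $R(m,r)\to R_0-\delta$. Apply Lemma III.2 to the channel with constant output, for which $e_\mu=h_\mu=1-R_0$. It gives $H(X\mid X_{>r})=o(n)$. The degrees in $(r,r_0]$ carry at most $(\delta+o(1))n$ further bits. Since $\delta$ is arbitrary, the claim follows.

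Thus $H(X_{>r_0})\ge n(\rho-o(1))$. Each value of $X_{>r_0}$ names a coset that contains a word satisfying (9), and so contributes a codeword. There are $2^{n(\rho+o(1))}$ cosets in all. Hence the rate tends to $\rho$.

A uniform codeword of $\mathcal C_m(\mu,\rho)$ satisfies condition 1 of Theorem III.1, by (9). It has entropy $n(\rho-o(1))$ and is determined by its coset, so it also satisfies conditions 2 and 3. ∎

### C. Error Probabilities and Capacity

Over memoryless channels, the codes need no modification to achieve small bit error probability.

**Proposition III.1.** Let $\rho\ge0$. Suppose that a sequence of codes has vanishing equivocation over every memoryless channel with $I_\mu(W)>\rho$. Then, over each such channel, bitwise maximum a posteriori decoding gets an $o(1)$ expected fraction of the code bits wrong.

*Proof.* Let $Y'$ be obtained from $Y$ by erasing each symbol independently with probability $\delta$. This lowers $I_\mu$ by at most $\delta\log|\mathcal Y|$. For small fixed $\delta$ we therefore have $I(X;Y\mid Y')\le H(X\mid Y')=o(n)$.

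Write $Y_{\sim i}$ for the outputs other than $Y_i$. For a fixed erased set $E$,
$$I(X;Y_E\mid Y_{E^c})=H(Y_E\mid Y_{E^c})-\sum_{i\in E}H(Y_i\mid X_i)\ge\sum_{i\in E}I(X_i;Y_i\mid Y_{\sim i}).$$
Averaging over $E$ gives $\sum_iI(X_i;Y_i\mid Y_{\sim i})=o(n)$.

Let $f(a)$ be the mutual information of one channel use with Bernoulli$(a)$ input. It is concave and $f(1/2)>0$, so $f(a)\ge2f(1/2)\min(a,1-a)$. Thus $I(X_i;Y_i\mid Y_{\sim i})$ is at least $2f(1/2)$ times the least error probability in estimating $X_i$ from $Y_{\sim i}$. Observing $Y_i$ as well can only lower that probability. ∎

To obtain small block error probability, we concatenate several codewords and add a few checks, all within one longer RM codeword.

**Theorem III.3.** Let $\mathcal A$ be a primitive constraint, let $W$ be an indecomposable finite-state channel, and let $0<\rho<C(\mathcal A,W)$. There is an explicit sequence of subcodes of RM codes, contained in $\mathcal A$, with limiting rate at least $\rho$ and vanishing average block error probability over $W$. The RM codes have limiting rate less than $1$.

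*Proof.* By Lemma II.1, choose $\mu$ and $\rho'$ with $\rho<\rho'<I_\mu(W)$. Let $\mathcal C=\mathcal C_m(\mu,\rho')$, with $v$, $r_1$ and $R_1$ as in Definition III.1.

*Step 1: two distinguishable loops.* Put $\tau=I_\mu(W)/(2\log|\mathcal Y|)$ and $q=q(\tau/8)$. Fix an initial state. For a large constant $N$, Lemma II.1(a) gives
$$I(X_1^N;Y_{q+1}^N)>1+\tau N\log|\mathcal Y|,\qquad X_1^N\sim\mu.$$
Some two words in the support of $\mu$ must then induce laws $Q_0,Q_1$ of $Y_{q+1}^N$ at total variation distance more than $\tau$. Otherwise the output could be coupled, with error probability at most $\tau$, to a variable independent of the input. Fano's inequality would then contradict the display.

Choose an event $A$ with $Q_1(A)-Q_0(A)>\tau$. Consider the test that declares "1" with probability
$$\tfrac12+\tfrac12\mathbf 1_A-\tfrac14\big(Q_0(A)+Q_1(A)\big).$$
Under either law it errs with probability at most $1/2-\tau/4$.

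Embed the two words, at the same positions, in loops $\mathbf u_0,\mathbf u_1$ at $v$ whose common length $\Lambda$ is a power of two. By the choice of $q$, the test distinguishes these loops with error probability at most $\beta=1/2-\tau/8$, from every initial state.

*Step 2: a low-rate auxiliary code.* Take an RM code of length $n/\Lambda$ with positive limiting rate below $\min\{R_1,1-h_2(\beta)\}$. Replace each code bit $b$ by $\mathbf u_b$. This raises the degree by at most $\log\Lambda$. So, for large $m$, the resulting code $\mathcal T$ lies in $\mathrm{RM}(m,r_1)$. Its words are loops at $v$, and it carries at least $\theta n$ bits for a constant $\theta>0$.

Apply the test to each loop. Each decision is wrong with conditional probability at most $\beta$, given the past. The error pattern can therefore be coupled to lie inside an i.i.d. Bernoulli$(\beta)$ pattern.

By Theorem II.2, with probability tending to $1$, the larger pattern covers less than half of the support of every nonzero RM codeword. The smaller pattern then does too. Hence minimum-distance decoding of $\mathcal T$ has vanishing block error probability.

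*Step 3: the code.* Put $J_0=\lceil2/\theta\rceil$, and fix a power of two $J$ with $(1-J_0/J)\rho'>\rho$. A message is a tuple
$$(\mathbf x_1,\dots,\mathbf x_{J-J_0},\kappa)\in\mathcal C^{J-J_0}\times\mathbb F_{2^n}.$$
Identify $\mathbb F_2^n$ linearly with $\mathbb F_{2^n}$, and let $g_i$ be the first $\lfloor n/J\rfloor$ bits of the product $\kappa\mathbf x_i$. Transmit $\mathbf x_1,\dots,\mathbf x_{J-J_0}$, followed by $J_0$ words of $\mathcal T$ that encode $\kappa$ and all the $g_i$. These data occupy at most $2n$ bits.

The transmitted word is a loop, so it lies in $\mathcal A$. It also lies in $\mathrm{RM}(m+\log J,r_1+\log J)$, whose rate tends to $R_1<1$. The limiting rate of the code exceeds $\rho$.

The decoder first recovers $\kappa$ and the $g_i$, using Step 2. The channel state at the start of $\mathbf x_i$ is independent of $\mathbf x_i$. By Theorem III.2 and Markov's inequality, with probability $1-o(1)$ the word $\mathbf x_i$ has posterior probability at least $2^{-n/(2J)}$ given its own outputs.

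At most $2^{n/(2J)}$ words have so large a posterior. Both this list and $\mathbf x_i$ are independent of $\kappa$. Each wrong word in the list thus matches $g_i$ with probability $2^{-\lfloor n/J\rfloor}$. A union bound completes the proof. ∎

*Remark.* The element $\kappa$ is part of the message, so the encoder is deterministic. The averaging over $\kappa$ is the usual averaging over messages.

### D. The Entire Constrained Subcode

We now turn to the subcode counted in [1], in which no selection is made.

**Theorem III.4.** For every primitive constraint $\mathcal A$ with $C_0>0$, there is $R_*<1$ with the following property. If $R(m,r)\to R\in(R_*,1)$, then
$$\tfrac1n\log N(\mathrm{RM}(m,r);\mathcal A)\to R+C_0-1.$$
Moreover, $\mathrm{RM}(m,r)\cap\mathcal A$ has vanishing equivocation over every indecomposable channel with $I_{\mu^*}(W)>R+C_0-1$. If that channel is memoryless, the bit error probability also vanishes.

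We need a bound that holds for every coset. Following [1], we obtain it from the dual code.

**Lemma III.4.** There is $R_*<1$ such that, if $R(m,r)\to R>R_*$, every coset of $\mathrm{RM}(m,r)$ contains at most $2^{n(R+C_0-1+o(1))}$ constrained words.

*Proof.* Let $\psi(\mathbf s)=\sum_{\mathbf x}\mu^*(\mathbf x)(-1)^{\mathbf s\cdot\mathbf x}$ and $\mathcal C=\mathrm{RM}(m,r)$. By Plancherel's theorem, as in [1, Theorem III.1], every coset of $\mathcal C$ has $\mu^*$-probability at most
$$2^{-n}|\mathcal C|\sum_{\mathbf s\in\mathcal C^\perp}|\psi(\mathbf s)|.$$
Since $\mu^*(\mathbf x)=\Theta(2^{-nC_0})$ on $\mathcal A_n$, it suffices to bound the sum by $2^{o(n)}$.

Take two loops of a common length $\Lambda$ at a vertex $v$, with different first symbols. Let $\mathbf d$ be their sum, so that $d_1=1$. Call a position $j$ *active* if $q_0<j\le n-\Lambda+1$ and $\sum_id_is_{j+i-1}=1$ in $\mathbb F_2$.

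We have $\psi(\mathbf s)=\pi P_{s_1}\cdots P_{s_n}\mathbf 1$. Here $P_b$ is the transition matrix with each edge probability multiplied by $(-1)^{b\cdot\text{label}}$. Each $P_b$ has $\ell^\infty$ operator norm at most $1$.

For active $j$, consider the product over positions $j-q_0,\dots,j+\Lambda-1$. From any vertex, a path can reach $v$ in $q_0$ steps and then follow either loop. These two paths end at $v$ with opposite signs. The product therefore has norm at most $1-c$, for a constant $c\in(0,1)$.

At least a fraction $1/(q_0+\Lambda)$ of the active positions have disjoint windows. With $z=(1-c)^{1/(q_0+\Lambda)}$, this gives
$$|\psi(\mathbf s)|\le z^{\#\{\text{active positions}\}}.$$
Put $R_*=\log(1+z)<1$.

Fix a large power of two $L$. Split $\mathbf s\in\mathcal C^\perp$ into rows $\mathbf s_1,\dots,\mathbf s_L$, according to position modulo $L$. Each row lies in $\mathcal D=\mathrm{RM}(m-\log L,m-r-1)$, whose rate tends to $1-R$.

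For $q_0<j\le L-\Lambda+1$, replace row $j$ by $\sum_id_i\mathbf s_{j+i-1}$. This is a triangular bijection of $\mathcal D^L$, and each one in a replaced row marks an active position. By (4),
$$\sum_{\mathbf s\in\mathcal C^\perp}|\psi(\mathbf s)|\le|\mathcal D|^{q_0+\Lambda}\Big(\sum_{\mathbf c\in\mathcal D}z^{w(\mathbf c)}\Big)^L\le2^{(q_0+\Lambda)n/L+o(n)}.$$
Since $L$ is arbitrary, the lemma follows. ∎

*Proof of Theorem III.4.* Lemma III.3, applied to $\mu^*$, and Lemma III.4 give the rate. Let $X$ be uniform on the subcode. Conditions 1 and 2 of Theorem III.1 hold with $\mu=\mu^*$ and $r_1=r$.

Choose $r_0$ with $R(m,r_0)\to R_0\in(R_*,R)$. Applying Lemma III.4 to the cosets of $\mathrm{RM}(m,r_0)$ gives
$$H(X_{>r_0})=H(X)-H(X\mid X_{>r_0})\ge n(R-R_0-o(1)).$$
This is condition 3, and it also shows that the rate is positive. Theorem III.1 and Proposition III.1 complete the proof. ∎

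## IV. Examples

### A. The $(1,\infty)$-RLL Constraint

This constraint forbids adjacent ones. Its noiseless capacity is $C_0=\log\varphi\approx0.6942$, where $\varphi=(1+\sqrt5)/2$.

**Corollary IV.1.** For the $(1,\infty)$-RLL constraint, Theorem III.4 holds with $R_*=\log\varphi$.

*Proof.* Let $F(\mathbf s)=\sum_{\mathbf x\in\mathcal A_n}(-1)^{\mathbf s\cdot\mathbf x}$. The recurrence in [1, Lemma IV.5] reads
$$F(s_1^n)=F(s_2^n)+(-1)^{s_1}F(s_3^n).$$
Thus $F(\mathbf s)$ is the first coordinate of $M_{s_1}\cdots M_{s_n}(1,1)$, where $M_0(a,b)=(a+b,a)$ and $M_1(a,b)=(a-b,a)$.

Put $\mathbf v_1=(\varphi,1)$, $\mathbf v_2=(\varphi^{-1},\varphi)$ and $\mathbf v_3=(-1,\varphi^{-1})$. Then
$$M_1\mathbf v_1=\mathbf v_2,\qquad M_1\mathbf v_2=\mathbf v_3,\qquad M_1\mathbf v_3=-\mathbf v_1,$$
$$M_0\mathbf v_1=\varphi\mathbf v_1,\qquad M_0\mathbf v_2=\mathbf v_1-\varphi^{-1}\mathbf v_3,\qquad M_0\mathbf v_3=-\varphi^{-1}\mathbf v_2.$$
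Use the norm whose unit ball is the convex hull of the $\pm\mathbf v_i$. In this norm, $\|M_1\|\le1$ and $\|M_0\|\le\varphi$. Hence $|F(\mathbf s)|=O(\varphi^{\,n-w(\mathbf s)})$.

By Plancherel's theorem, each coset of $\mathcal C=\mathrm{RM}(m,r)$ contains
$$O\Big(2^{-n}|\mathcal C|\,\varphi^n\sum_{\mathbf s\in\mathcal C^\perp}\varphi^{-w(\mathbf s)}\Big)$$
constrained words. Since $1+\varphi^{-1}=\varphi$, equation (4) gives the conclusion of Lemma III.4 for all $R>\log\varphi$. ∎

Over the erasure channel with erasure probability $\epsilon$, the chain rule applied to the unerased symbols gives
$$I_{\mu^*}=(1-\epsilon)^2\sum_{j\ge0}\epsilon^jH(X_{j+1}\mid X_0).$$
At $\epsilon=0.2$ this is about $0.578$. An RM code that is itself decodable over this channel has rate at most $0.8$, so its constrained subcode has rate at most $0.495$. By Corollary IV.1, the entire subcode still has vanishing bit error probability at RM rates up to $0.884$, where its own rate is $0.578$.

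### B. Unconstrained Inputs

Take $\mu$ to be i.i.d. Bernoulli$(\omega)$, with $0<\omega<1/2$. Then $\mathcal C_m(\mu,\rho)$ consists of minimum-weight coset leaders of weight at most $(\omega+o(1))n$. The case $\omega>1/2$ is symmetric. With $\omega$ chosen optimally, Theorem III.2 and Proposition III.1 give vanishing bit error probability at every rate below the Shannon capacity of a binary-input discrete memoryless channel, symmetric or not.

For $\omega=1/2$ we have $r_0=-1$, and the code is the RM code itself. So, under the equivocation criterion, the scrambling in [8] can be omitted.

## V. Conclusion

We showed that explicit subcodes of RM codes achieve the capacity of indecomposable channels with primitive binary input constraints. At high RM rates, the entire constrained subcode has vanishing equivocation below the maxentropic information rate. In both cases the RM code need not be decodable on its own.

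Several questions remain. Our encoders and decoders are not efficient, and a near-optimal Markov source must be supplied. Periodic constraints, such as the charge and subblock constraints in [1], are not covered. For the entire subcode, we have not proved that the block error probability vanishes, and we have not treated rates $R\le R_*$.
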